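\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Red}{\mathcal{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\title{On-line Wyner--Ziv Coding of Individual Sequences with Redundancy Governed by the Source Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-delay lossy coding of an individual sequence of length $n$ at rate $R=\log M$, with side information at the decoder. Reani and Merhav showed that a set $\A$ of scalar Wyner--Ziv codes can be matched with redundancy of order $(\log|\A|)^{2/3}n^{-1/3}$, and Gy\"orgy and Neu improved the dependence on $n$ to $\sqrt{(\log n)/n}$. For the set of all scalar codes, both bounds require $n$ to be roughly quadratic in the size of the source alphabet $\X$. In the first part of this paper, we remove the dependence on $\A$. For every reference set, side information channel and bounded distortion measure, we achieve redundancy $O(\sqrt{|\X|\lceil\log_M|\X|\rceil/n})$, and $O(\sqrt{|\X|/n})$ once $n$ exceeds a fixed power of $|\X|$. No common randomness is used. In the second part, we prove converses. The order $\sqrt{|\X|/n}$ is optimal for every $M\le|\X|/2$, already under Hamming distortion. The logarithm cannot be dropped for short sequences: at a fixed rate, the worst-case redundancy vanishes if and only if $n/(|\X|\log|\X|)\to\infty$. Finally, the upper bounds are extended to variable-rate coding.
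\end{abstract}

\section{Introduction}
An encoder reads an individual sequence $x_1,\ldots,x_n$ over a finite alphabet $\X$, and after each letter it sends one of $M=2^R$ symbols over a noiseless link. The same sequence drives a known discrete memoryless channel (DMC), whose output is seen only by the decoder. The decoder must reproduce each letter immediately. This is the zero-delay, individual-sequence version of the Wyner--Ziv (WZ) problem \cite{WZ}. A scheme is judged by its redundancy, the amount by which its distortion per letter exceeds that of the best code in a reference set $\A$, chosen in hindsight. The members of $\A$ are called \emph{experts}.

Without side information, the problem was introduced by Linder and Lugosi \cite{LL}. Weissman and Merhav \cite{WM} dispensed with common randomness and treated arbitrary finite reference sets, and Gy\"orgy, Linder and Lugosi \cite{GLL} gave efficient implementations. Reani and Merhav \cite[Theorem 1]{RM} brought in the side information, and obtained a redundancy of order
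\begin{equation}\label{rm}
(\log|\A|)^{2/3}(nR)^{-1/3}.
\end{equation}
The best later result known to us is that of Gy\"orgy and Neu \cite{GN}, which also covers the WZ setting. Their scheme changes experts rarely, by the shrinking dartboard method \cite{GVW}, and announces each change by a random marker followed by the name of the new expert. Its redundancy is of order
\begin{equation}\label{gn}
\sqrt{\log|\A|\cdot\lceil\log_M(n|\A|)\rceil/n}.
\end{equation}

In the WZ problem, natural reference sets are very large, since a decoder is a table indexed by the received symbol and the side information. If all alphabets have size $\alpha\ge 2M$, the set of all scalar codes has $\log|\A|\ge M\alpha$. Then (\ref{gn}) is at least $M\alpha/\sqrt{nR}$, and neither bound is useful before $n$ reaches $(M\alpha)^2/R$. Discarding nearly equivalent experts replaces $M\alpha$ by $\alpha\log n$, but the required length remains quadratic in $\alpha$.

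In the first part of this paper, we achieve redundancy $O(\sqrt{\alpha\lceil\log_M\alpha\rceil/n})$ for every reference set, and $O(\sqrt{\alpha/n})$ for polynomially long sequences. The required length thus becomes nearly linear in $\alpha$, and for every fixed source alphabet the factor $\sqrt{\log n}$ in (\ref{gn}) disappears. In the second part, we show that the order $\sqrt{\alpha/n}$ is optimal, and that at a fixed rate a length of order $\alpha\log\alpha$ is necessary in general. We do not determine the exact order for all parameters: at low rates and intermediate lengths, our bounds may differ by a factor of up to order $\sqrt{\log_M\alpha}$.

Two obstacles separate these results from \cite{RM} and \cite{GN}. (i) The name of an expert is long. Our first scheme never sends one. It reports letter counts, from which the decoder computes the expert. (ii) Marking the time of a change costs about $\log_M n$ symbols, and a price $c$ per change multiplies the minimax regret by order $\sqrt c$ (see \cite{AT}). Our second scheme signals on a randomly chosen time scale and follows short-term trends more strongly than exponential weighting would. The resulting gain pays for the signals.

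We use several known ideas. The first scheme implements over the link the lazy form, due to Kalai and Vempala \cite{KV}, of Hannan's perturbed leader \cite{H}. Perturbed leaders were applied to zero-delay quantization in \cite{GLL2} and to distributed prediction in \cite{KLR}. The random marker is from \cite{GN}. The second scheme uses exponential weights on a tree of nets, as in algorithmic chaining \cite{CGGG}, and resamples lazily in the spirit of \cite{GVW}. Drawing two experts in order to cancel the variance term of exponential weighting appears, in other models, in \cite{SB} and \cite{BGIKM}. The pairing argument in our first lower bound is standard; cf.\ \cite{BBS}.

Section 2 contains the definitions and the main theorems. Section 3 describes the scheme based on letter counts and its efficient implementation. Section 4 describes the scheme for long sequences and completes the proof of the upper bound. The lower bounds are proved in Section 5, and Section 6 treats variable-rate coding.

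\section{Definition of the problem and main results}
We write $a^n=(a_1,\ldots,a_n)$ and $[k]=\{1,\ldots,k\}$. The positive part $(\cdot)^+$ of a vector is taken coordinatewise, and $\log$ is to the base 2. The source alphabet has size $\alpha=|\X|\ge2$. The side information alphabet $\mathcal Y$ and the reproduction alphabet $\hat\X$ are arbitrary finite sets. The DMC is $P_{Y|X}$, the distortion measure is $\rho:\X\times\hat\X\to[0,B]$, and $M\ge2$ is an integer. As in \cite{RM}, the source sequence is fixed in advance and its length is known.

\subsection{Definition of the experts and their scores}
A scalar WZ code consists of an encoder $e:\X\to[M]$ and a decoder $d:[M]\times\mathcal Y\to\hat\X$. Let $\mathcal F^{WZ}(M)$ be the set of all such pairs, and let $\A$ be a nonempty subset. The \emph{score} of an expert $i=(e_i,d_i)$ on a letter $x$ is
\begin{equation}\label{score}
\gamma_i(x)=1-\frac1B\sum_{y}P_{Y|X}(y|x)\,\rho\big(x,d_i(e_i(x),y)\big)\in[0,1].
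\end{equation}
Let $\theta_t(x)$ be the number of occurrences of $x$ in $x^t$, and put
\[
\phi(\theta)=\max_{i\in\A}\langle\gamma_i,\theta\rangle .
\]
The best expert has expected cumulative distortion $B(n-\phi(\theta_n))$. We denote by $i^*(\theta)$ a maximizer, selected by a fixed rule.

\subsection{Definition of a sequential code}
A sequential code of rate $R=\log M$ and zero delay is given by functions $z_t=\tilde e_t(x^t,\omega)\in[M]$ and $\hat x_t=\tilde d_t(z^t,y^t)$. Here $\omega$ is the private randomness of the encoder, independent of the DMC. The redundancy of the code is
\[
\Red_n=\max_{x^n}\frac1n\Big[\E\sum_{t=1}^n\rho(x_t,\hat x_t)-B\big(n-\phi(\theta_n)\big)\Big].
\]

\begin{theorem}\label{upper}
For every DMC, every distortion measure with values in $[0,B]$, every nonempty $\A\subseteq\mathcal F^{WZ}(M)$ and every $n\ge2$, there is a sequential code of rate $\log M$ and zero delay with
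\begin{equation}\label{u1}
\Red_n\le 280B\sqrt{\frac{\alpha\lceil\log_M\alpha\rceil}{n}} .
\end{equation}
If $n\ge\alpha^5(\log n)^{16}$, there is such a code with
\begin{equation}\label{u2}
\Red_n\le 280B\sqrt{\frac{\alpha}{n}} .
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
Let $\alpha\ge2M$, $n\ge1$ and $\A=\mathcal F^{WZ}(M)$. The following bounds hold for every sequential code, even if $\omega$ is revealed to the decoder.
\begin{enumerate}
\item[(a)] For Hamming distortion with $\X=\mathcal Y=\hat\X$ and a suitable DMC,
\[
\Red_n\ge\tfrac18\min\{1,\sqrt{\alpha/n}\}.
\]
\item[(b)] For a suitable DMC and a suitable distortion measure with values in $\{0,1\}$,
\[
\Red_n\ge c_M\min\{1,(\alpha\log\alpha)/n\},
\]
where $c_M>0$ depends only on $M$.
\end{enumerate}
\end{theorem}

Let $\Red^*(n,\alpha,M)$ be the supremum of the best achievable redundancy over all channels, all reference sets and all distortion measures with $B=1$. The two theorems immediately give the following.

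\begin{corollary}
Let $2\le M\le\alpha/2$ and $n\ge2$. Then $\Red^*(n,\alpha,M)=\Theta(\min\{1,\sqrt{\alpha/n}\})$ if $n\ge\alpha^5(\log n)^{16}$, and also if $M\ge\alpha^{\epsilon}$ for a fixed $\epsilon>0$. For fixed $M$, $\Red^*(n,\alpha,M)\to0$ if and only if $n/(\alpha\log\alpha)\to\infty$.
\end{corollary}

Both of our schemes are analyzed in the same way. We specify \emph{nominal experts} $i_1,\ldots,i_n$ and a set $\mathcal D$ of \emph{lost} instants, all determined by $(x^n,\omega)$, such that $z_t=e_{i_t}(x_t)$ and $\hat x_t=d_{i_t}(z_t,y_t)$ whenever $t\notin\mathcal D$. Conditioning on $\omega$, and bounding the distortion at lost instants by $B$, gives
\begin{equation}\label{account}
\Red_n\le\frac Bn\max_{x^n}\big[\phi(\theta_n)-\E\Gamma\big],\qquad
\Gamma=\sum_{t\notin\mathcal D}\gamma_{i_t}(x_t)\ge\sum_{t=1}^n\gamma_{i_t}(x_t)-|\mathcal D| .
\end{equation}

\section{An on-line scheme based on letter counts}
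\begin{lemma}\label{counts}
In the setting of Theorem \ref{upper}, there is a sequential code with
\[
\Red_n\le4B\sqrt{\alpha\lceil\log_M n\rceil/n}.
\]
\end{lemma}

\subsection{Description and analysis of the scheme}
Let $\lambda=\lceil\log_Mn\rceil$ and $L=\lceil\sqrt{8\lambda n/\alpha}\rceil$. We may assume $n\ge16\lambda\alpha$, since otherwise the bound exceeds $B$. Time is divided into slots of $\lambda$ instants, so one slot can carry a letter of $\X$ or an integer in $[n]$. Both sides keep a table with the last reported count of each letter, initially zero. The \emph{current expert} is $i^*$ applied to this table.

\medskip\noindent\emph{The algorithm}:
\begin{enumerate}
\item The encoder independently draws offsets $U(x)$, $x\in\X$, uniform on $\{0,\ldots,L-1\}$, and a marker $w$, uniform on $[M]^\lambda$. The first slot carries $w$.
\item On reading $x_t$, if $\theta_t(x_t)\equiv U(x_t)\pmod L$, the encoder appends the \emph{report} $(x_t,\theta_t(x_t))$ to a queue.
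\item Suppose that, just before a slot begins, the queue is nonempty and no report is in progress. Then three slots are used to send $w$, the letter of the oldest report, and its count. After the third slot, both sides update the table and the report leaves the queue.
\item Every other slot after the first is \emph{ordinary}. In it, the encoder sends the symbols produced by the current expert. If these symbols would spell $w$, it changes the last one.
\item The decoder always applies the current expert. It recognizes the start of a report by the marker, which cannot occur in an ordinary slot.
\end{enumerate}

\noindent\textbf{Proof of Lemma \ref{counts}.}
Declare lost the first slot, the slots used for reports, every ordinary slot in which a report is generated, and the instants changed in step 4. At each instant a report is generated with probability $1/L$. The table and the schedule of reports depend only on $x^n$ and $U$. Hence the symbols of the current expert are independent of $w$, and an ordinary slot is changed with probability at most $M^{-\lambda}\le1/n$. Therefore,
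\begin{equation}\label{lost1}
\E|\mathcal D|\le\lambda+4\lambda n/L+1 .
\end{equation}

Let $W_t(x)$ be the largest integer that is at most $\theta_t(x)$ and congruent to $U(x)$ modulo $L$. At an instant that is not lost, the queue is empty, so the table equals $W_t^+$. We may thus take $i_t=i^*(W_t^+)$ as the nominal expert.

Let $V$ be uniform on $\{0,\ldots,L-1\}^{\X}$, and put $\theta_t'=(\theta_t-V)^+$. For each fixed $t$, the vector $\theta_t-W_t$ has the law of $V$. Consequently,
\[
\E\sum_t\gamma_{i_t}(x_t)=\E\sum_t\gamma_{i^*(\theta_t')}(x_t).
\]
The increment $\theta'_t-\theta'_{t-1}$ is either zero or the unit vector of $x_t$. As the scores are nonnegative,
\[
\phi(\theta'_t)-\phi(\theta'_{t-1})\le\langle\gamma_{i^*(\theta'_t)},\theta'_t-\theta'_{t-1}\rangle\le\gamma_{i^*(\theta'_t)}(x_t).
\]
We sum over $t$, using $\theta'_0=0$ and $\phi(\theta'_n)\ge\phi(\theta_n)-\langle\gamma_{i^*(\theta_n)},V\rangle$. Together with (\ref{lost1}), this gives
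\begin{equation}\label{first}
\phi(\theta_n)-\E\Gamma\le\frac{(L-1)\alpha}{2}+\frac{4\lambda n}{L}+\lambda+1\le2\sqrt{2\lambda n\alpha}+2\lambda .
\end{equation}
Since $n\ge16\lambda\alpha$, we have $2\lambda\le\sqrt{\lambda n\alpha}$. The lemma follows from (\ref{account}).\eop

\subsection{Efficient implementation for structured sets of codes}
The scheme accesses $\A$ only through the off-line optimizer $i^*$. Each side calls it at most $1+n/L\le1+\sqrt{n\alpha}$ times in expectation.

For example, take Hamming distortion with $\X=\mathcal Y=\hat\X$ ordered, and the reference set of \cite[Subsection 3.1]{RM}. Its encoders partition $\X$ into $M$ intervals $m_1,\ldots,m_M$, and its decoders are arbitrary subject to $d(z,y)\in m_z$. For a given partition, the best decoder has cumulative score
\[
\sum_{z=1}^M\sum_y\max_{x\in m_z}\theta(x)P_{Y|X}(y|x).
\]
The inner sum can be computed for all intervals in $O(\alpha^3)$ operations. The best partition is then a longest path in an acyclic graph with $O(M\alpha^2)$ edges. The expected total number of arithmetic operations is $O(n+\alpha^{7/2}\sqrt n)$.

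\section{An on-line scheme for long sequences}
In this section we prove (\ref{u2}), so we assume $n\ge\alpha^5(\log n)^{16}$. No computational efficiency is claimed for this scheme. Time is divided into blocks of length $l=2^m$, where
\[
\sqrt{n/\alpha}\le l<2\sqrt{n/\alpha}.
\]
Then $2\le m\le\log n$, and our assumption gives
\begin{equation}\label{long}
l\ge\alpha^2m^8 .
\end{equation}

\subsection{Tree representation of the reference set}
For $r=0,\ldots,m$, partition $[0,1]^{\X}$ into dyadic cubes of side $2^{-r}$, each partition refining the previous one. From every cube of side $2^{-m}$ that contains a score vector $\gamma_i$, keep one expert. The resulting set $\A'$ has at most $2^{\alpha m}$ members. A \emph{node} of depth $r$ is a nonempty set consisting of all members of $\A'$ whose score vectors lie in one cube of side $2^{-r}$. The nodes form a tree. Each node has at most $2^\alpha$ children, and the leaves are single experts. Let $v_r(i)$ be the node of depth $r$ containing $i$.

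Put $\eta_r=(r+1)^2/(96l)$. For a leaf, define $F_{\{i\}}(\theta)=\langle\gamma_i,\theta\rangle$. For a node $v$ of depth $r<m$, define
\[
F_v(\theta)=\frac1{\eta_r}\ln\sum_{c\text{ child of }v}\exp\{\eta_rF_c(\theta)\}.
\]
Let $F$ be the function at the root. Each $F_v$ is at least the largest value among its children, and exceeds it by at most $\alpha\ln2/\eta_r$. Hence
\begin{equation}\label{ends}
F(\theta_t)\ge\phi(\theta_t)-t/l,\qquad F(0)\le96\,\alpha l\,\frac{\pi^2}{6}\ln2\le110\,\alpha l .
\end{equation}

Walk down from the root, moving from a node $v$ of depth $r$ to its child $c$ with probability $\exp\{\eta_r(F_c(\theta)-F_v(\theta))\}$. Let $q_\theta$ be the law of the resulting leaf. Draw $I\sim q_\theta$ and, conditionally independently given $I$, draw $J_r\sim q_\theta(\cdot\,|\,v_r(I))$ for $r=0,\ldots,m-1$. We call $(I,J_0,\ldots,J_{m-1})$ a \emph{list} and denote its law by $Q_\theta$. Given their common node of depth $r$, the experts $I$ and $J_r$ are independent and identically distributed. In particular, each $J_r$ has law $q_\theta$.

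Consider one block. Let $\theta$ be the vector of counts before it, let $\tau$ be the vector of counts within it, and put $G(i)=\langle\gamma_i,\tau\rangle$. Define
\[
\sigma_r^2=\E_{q_\theta}\Var_{q_\theta}(G\,|\,v_r),\qquad \Lambda=\sum_{r=0}^{m-1}\eta_r\sigma_r^2 .
\]

\begin{lemma}\label{tree}
We have
\begin{align}
F(\theta+\tau)-F(\theta)&\le\E_{q_\theta}G+\Lambda,\label{t1}\\
\|Q_{\theta+\tau}-Q_\theta\|_1&\le(m+1)\sqrt{2\eta_{m-1}\Lambda}.\label{t2}
\end{align}
\end{lemma}

\noindent\textbf{Proof.}
For $u\in[0,1]$, let $\E_u$ denote expectation under $q_{\theta+u\tau}$. Put $G_r=\E_u[G|v_r]$, so that $G_m=G$. Induction from the leaves gives $\frac{d}{du}F_v(\theta+u\tau)=\E_u[G|v]$. Therefore,
\[
\frac{d}{du}\ln q_{\theta+u\tau}\big(i\,|\,v_r(i)\big)=\psi_r(i),\qquad\text{where }\ \psi_r=\sum_{s=r}^{m-1}\eta_s(G_{s+1}-G_s).
\]
On a node of depth $s$, the function $G$ varies by at most $l2^{-s}$. Since $\sum_{s\ge0}(s+1)^22^{-s}=12$, we get $|\psi_0|\le1/8$, and so $q_{\theta+u\tau}\le2q_\theta$. The conditional mean minimizes the mean square error, whence
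\begin{equation}\label{incr}
\E_u(G_{r+1}-G_r)^2\le\E_u(G-G_r)^2\le\E_u\big(G-\E_0[G|v_r]\big)^2\le2\sigma_r^2 .
\end{equation}

Let $f(u)=F(\theta+u\tau)$. Then $f'(u)=\E_uG$. By the orthogonality of martingale increments and (\ref{incr}),
\[
f''(u)=\E_u[G\psi_0]=\sum_r\eta_r\E_u(G_{r+1}-G_r)^2\le2\Lambda .
\]
Taylor's formula gives (\ref{t1}).

In the same way, $\E_u\psi_r^2\le2\eta_{m-1}\Lambda$ for every $r$. The derivative of $\ln Q_{\theta+u\tau}$ at a list is $\psi_0(I)+\sum_r\psi_r(J_r)$. Thus
\[
\Big\|\frac{d}{du}Q_{\theta+u\tau}\Big\|_1\le\E_u|\psi_0|+\sum_{r=0}^{m-1}\E_u|\psi_r|\le(m+1)\sqrt{2\eta_{m-1}\Lambda}.
\]
Integration over $u$ gives (\ref{t2}).\eop

\subsection{A switching rule for two experts}
By (\ref{t1}), using $I$ for a whole block falls short of the increase of $F$ by at most $\Lambda$. We now show how to recover this amount at a constant cost per block.

Suppose that both sides know an ordered pair $(i,i')$ of experts in the same node of depth $r<m$. Put $b=m-r$, and for a time interval $T$ let
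\[
\xi(T)=\sum_{t\in T}\big(\gamma_{i'}(x_t)-\gamma_i(x_t)\big).
\]
Then $|\xi(T)|\le2^{-r}|T|$. Define
\[
c_j=\frac12+\frac1{2(j+2)}\quad(j\ge-1),\qquad s_j=\min\{j+1,\,b-j\}\quad(0\le j<b).
\]
The encoder picks a \emph{scale} $j\in\{0,\ldots,b-1\}$ with probability $c_j2^{j-b}$, and a uniform marker $w\in[M]^{s_j}$. These probabilities add up to less than 1. With the remaining probability no scale is picked, and $i$ is used throughout. For now, assume that the decoder knows $j$ and $w$.

At scale $j$, the block is cut into $2^{b-j-1}$ segments, each with two halves $T',T''$ of length $2^{r+j}$. The nominal expert on $T'$ is $i$. At the end of $T'$, the encoder decides to \emph{switch} with probability $2^{-j}\xi(T')^+$. The nominal expert on $T''$ is $i'$ if it switches, and $i$ otherwise.

The first $s_j\le 2^j$ instants of $T''$ form the \emph{window}. In case of a switch, the encoder sends $w$ there, and these instants are lost. Otherwise it sends the symbols of $e_i$, except that if they would spell $w$, the last one is changed and that instant is lost. The decoder uses $d_{i'}$ on the rest of $T''$ if the window contained $w$, and $d_i$ at all other times.

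Let $g(i,i')$ be the expected total score of the nominal experts in the block, minus the expected number of instants lost in windows.

\begin{lemma}\label{switch}
For every source block,
\[
\frac{g(i,i')+g(i',i)}2\ge\frac{G(i)+G(i')}2+\frac{2^r}{8l}\big(G(i)-G(i')\big)^2-90 .
\]
\end{lemma}

\noindent\textbf{Proof.}
Exchanging $i$ and $i'$ changes the sign of $\xi$. Fix a scale $j$ and a segment, and average over the two orders. A switch then has probability $2^{-j-1}|\xi(T')|$, and switching adds $2^{-j-1}\xi(T')\xi(T'')$ to the expected nominal score. An accidental occurrence of $w$ has probability at most $2^{-s_j}$.

Let $\Xi_j$ be the sum of $\xi(T)^2$ over the $2^{b-j}$ consecutive intervals of length $2^{r+j}$ in the block. Summing over the segments of scale $j$, we have $2\sum\xi(T')\xi(T'')=\Xi_{j+1}-\Xi_j$. Hence the left side of the lemma exceeds $(G(i)+G(i'))/2$ by at least
\begin{equation}\label{excess}
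2^{-b-2}\sum_{j=0}^{b-1}c_j\Big[\Xi_{j+1}-\Xi_j-2s_j\sum|\xi(T')|\Big]-\frac12\sum_{j=0}^{b-1}2^{-s_j}.
\end{equation}
The subtracted term is at most 1, because $2^{-s_j}\le2^{-j-1}+2^{j-b}$.

Put $\epsilon_j=c_{j-1}-c_j=1/[2(j+1)(j+2)]$. From $c_j\le1$, $s_j\le j+1$ and $2s|\xi|\le\epsilon\xi^2+s^2/\epsilon$, we obtain
\[
2c_js_j\sum|\xi(T')|\le\epsilon_j\Xi_j+2^{b-j}(j+1)^3(j+2).
\]
After substitution in (\ref{excess}), the terms $c_j\Xi_{j+1}-c_{j-1}\Xi_j$ telescope. Since $c_{-1}=1$ and $\sum_{j\ge0}2^{-j}(j+1)^3(j+2)=352$, expression (\ref{excess}) is at least
\[
2^{-b-2}\big(c_{b-1}\Xi_b-\Xi_0\big)-89 .
\]
Finally, $c_{b-1}\ge1/2$, $\Xi_b=(G(i)-G(i'))^2$, $\Xi_0\le2^b$ and $2^{-b}=2^r/l$.\eop

\subsection{The complete scheme}
Write $Q^{(k)}=Q_{\theta_{(k-1)l}}$. A list can be described by $a=\alpha m(m+1)$ bits, and we send one bit per channel symbol.

\medskip\noindent\emph{The algorithm in block $k$}:
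\begin{enumerate}
\item If $k=1$, the encoder draws a list from $Q^{(1)}$. Otherwise it keeps the previous list $\ell$ with probability $\min\{1,Q^{(k)}(\ell)/Q^{(k-1)}(\ell)\}$. If it does not keep it, it draws a new list with probabilities proportional to $(Q^{(k)}-Q^{(k-1)})^+$.
\item Independently, it picks a depth $r\in\{0,\ldots,m-1\}$ with probability $p_r=(r+1)^22^{-r}/12$, and no depth with the remaining probability. Given a depth, it picks a scale and a marker as in Subsection 4.2.
\item It sends a header. One bit tells whether the list is new, and if so the list follows. Another bit tells whether a scale was picked. If so, $r+1$ and $m-r-j$ follow in unary, and then the marker.
\item If no scale was picked, both sides use $I$. Otherwise they apply the switching rule to $(I,J_r)$. A segment whose window overlaps the header is treated as having no switch and no window.
\end{enumerate}

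\noindent\textbf{Proof of Theorem \ref{upper}.}
The laws $Q^{(k)}$ are determined by the source sequence. By induction, the list of block $k$ has law $Q^{(k)}$. It is new with probability $\nu_k$, where $\nu_1=1$ and $\nu_k=\frac12\|Q^{(k)}-Q^{(k-1)}\|_1$ for $k>1$.

The header is self-delimiting. Its length $H_k$ is at most $2+a+3m\le l$, by (\ref{long}). The unary code of the depth has expected length at most $\sum_r(r+1)p_r\le52/12$. The unary code of the scale and the marker each have expected length at most $\sum_{s\ge1}s2^{-s}=2$. Thus
\[
\E H_k\le11+a\nu_k .
\]
If the window of a segment overlaps the header, the midpoint of that segment lies within the header, so the segment ends within the first $2H_k$ instants of the block. We declare these first $2H_k$ instants lost. On the rest of the block, the scheme behaves exactly like the rule of Subsection 4.2 without a header, and we take the nominal experts and the window losses from that rule.

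Let $K=\lfloor n/l\rfloor$, and let $\Lambda_k$ be the value of $\Lambda$ in block $k\le K$. The pair $(I,J_r)$ is exchangeable, and $\E(G(I)-G(J_r))^2=2\sigma_r^2$. Also $p_r2^r/(4l)=2\eta_r$. By Lemma \ref{switch} and then (\ref{t1}), the expected contribution of block $k$ to $\Gamma$ is at least
\begin{equation}\label{block}
\E G(I)+2\Lambda_k-90-2\E H_k\ \ge\ F(\theta_{kl})-F(\theta_{(k-1)l})+\Lambda_k-112-2a\nu_k .
\end{equation}
The spare term $\Lambda_k$ pays for the next list. Indeed, (\ref{t2}) and (\ref{long}) give
\[
2a\nu_{k+1}\le a(m+1)\sqrt{2\eta_{m-1}\Lambda_k}\le\Lambda_k+\frac{\alpha^2m^4(m+1)^4}{192\,l}\le\Lambda_k+1 .
\]
We sum (\ref{block}) over $k\le K$. An incomplete last block contributes a nonnegative amount to $\Gamma$, and $2a\le l$. Hence
\[
\E\Gamma\ge F(\theta_{Kl})-F(0)-113K-l .
\]
Using (\ref{ends}), $\phi(\theta_n)\le\phi(\theta_{Kl})+l$ and $\alpha\ge2$, we conclude that
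\[
\phi(\theta_n)-\E\Gamma\le111\,\alpha l+114\,n/l\le280\sqrt{n\alpha}.
\]
The last step holds because $111u+114/u\le279$ for $1\le u\le2$. By (\ref{account}), this proves (\ref{u2}), and therefore also (\ref{u1}) when $n\ge\alpha^5(\log n)^{16}$.

It remains to prove (\ref{u1}) when $n<\alpha^5(\log n)^{16}$. In this case $\log n<5\log\alpha+16\log\log n$. Since $16\log u\le u/2+66$ for all $u>0$, we get $\log n\le10\log\alpha+132\le142\log\alpha$. Thus $\lceil\log_Mn\rceil\le142\lceil\log_M\alpha\rceil$, and Lemma \ref{counts} gives (\ref{u1}), as $4\sqrt{142}<280$.\eop

\section{Lower bounds for on-line schemes}
We now prove Theorem \ref{lower}. In each part we draw the source sequence at random, independently of $\omega$, and bound the maximum over $x^n$ from below by the average. The bounds hold for each value of $\omega$, so we fix it and regard the code as deterministic.

\subsection{Hamming distortion}
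\textbf{Proof of Theorem \ref{lower}(a).}
Let $\kappa=\lfloor\alpha/(2M)\rfloor$ and $p=\kappa M\ge\alpha/4$. Label $2p$ of the letters by the triples $(y,z,s)\in[\kappa]\times[M]\times\{0,1\}$. On these letters the DMC outputs the first coordinate, where $[\kappa]$ is identified with a subset of $\mathcal Y$. The source is i.i.d.\ and uniform on the $2p$ letters; the other letters play no role.

Given $x^{t-1}$ and $y_t$, the letter $x_t$ is uniform on $2M$ values, while the decoder has at most $M$ possible outputs. Every sequential code therefore makes at least $n/2$ errors in expectation.

Consider the experts with $e(y,z,s)=z$ and $d(z,y)=(y,z,s_{y,z})$, where the bits $s_{y,z}$ are arbitrary. The best of them makes $n/2-\frac12\sum_{y,z}|S_{y,z}|$ errors, where $S_{y,z}=\theta_n(y,z,1)-\theta_n(y,z,0)$. Each $S=S_{y,z}$ is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$. With $\mu=n/p$, we have $\E S^2=\mu$ and $\E S^4\le\mu+3\mu^2$. H\"older's inequality gives
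\[
\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac{\mu}{\sqrt{1+3\mu}}\ge\frac12\min\{\mu,\sqrt\mu\}.
\]
Hence $\Red_n\ge p\,\E|S|/(2n)\ge\frac14\min\{1,\sqrt{p/n}\}\ge\frac18\min\{1,\sqrt{\alpha/n}\}$.\eop

\noindent\textbf{Remark.} If the letters are ordered by $z$, the encoder above partitions $\X$ into intervals. The bound therefore also holds for the reference set of Subsection 3.2.

\subsection{General distortion measures}
The source in the next proof repeats each letter once on each of about $\log\alpha$ time scales, in a fresh random order. A code with small distortion would reveal more about these orders than the link can carry.

\medskip\noindent\textbf{Proof of Theorem \ref{lower}(b).}
Let $\beta=2^{13}M^8$, so that $\log(\beta/8)=8R+10$. If $\alpha<\beta^2$ or $n<2\beta$, the claim follows from part (a) with a small enough $c_M$. Assume otherwise. There is no side information. The reproduction letters are the subsets of $\X$ of size at most $\alpha/\beta$, and $\rho(x,\hat x)$ is 0 if $x\in\hat x$ and 1 otherwise.

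\emph{The source.} Let $h\ge1$ be the largest integer with $\beta^{h+1}\le\alpha$ and $(h+1)\beta^h\le n$. Put $k=\beta^h$ and $n'=(h+1)k$. Attach to each node $v$ of a complete $\beta$-ary tree of height $h$ a string $X_v$, of length $k_v$, as follows. The string at the root consists of $k$ independent uniform letters. At an internal node $v$, an independent uniform permutation $\Pi_v$ moves the letter in position $j$ of $X_v$ to position $\Pi_v(j)$. The permuted string is cut into $\beta$ equal pieces, which are the strings of the children.

The source emits the strings in post-order: the subtrees of a node from left to right, and then the node itself. This takes $n'$ instants, after which the last letter is repeated. At most $k\le\alpha/\beta$ distinct letters occur, so some expert with a constant decoder has zero distortion.

\emph{The information in the link.} Let $Z=z^{n'}$, and write $\mathsf H$ and $\mathsf I$ for entropy and mutual information. Order the internal nodes so that parents precede children. Let $\mathcal G_v$ consist of the root string and the permutations that precede $\Pi_v$. Then $\mathcal G_v$ determines $X_v$ and is independent of $\Pi_v$. By the chain rule,
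\begin{equation}\label{chain}
n'R\ge\sum_v\mathsf I(\Pi_v;Z\,|\,\mathcal G_v)\ge\sum_v\Big[\log k_v!-\sum_{j=1}^{k_v}\mathsf H\big(\Pi_v(j)\,|\,Z,X_v\big)\Big].
\end{equation}

\emph{Locating a letter.} Fix an internal node $v$. For a position $p$ of its permuted string, let $t(p)$ be the instant at which that position is emitted as part of the string of a child. Let $D_v$ be the expected total distortion at these $k_v$ instants. Let $C_j$ consist of the $8k_v/\beta$ smallest positions $p$ with $X_v(j)\in\hat x_{t(p)}$, or of all such positions if there are fewer. This set is a function of $(Z,X_v)$. With $\varepsilon_j=\Pr\{\Pi_v(j)\notin C_j\}$, Fano's inequality gives
\begin{equation}\label{fano}
\mathsf H\big(\Pi_v(j)\,|\,Z,X_v\big)\le1+\log k_v-(1-\varepsilon_j)\log(\beta/8).
\end{equation}

Let $N_p$ be the number of positions $p'\le p$ with $x_{t(p)}\in\hat x_{t(p')}$. If $p=\Pi_v(j)$ is not in $C_j$, then either there is an error at time $t(p)$, or $N_p>8k_v/\beta$. At most $k_v/\beta$ positions $p'$ belong to the same child as $p$.

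Suppose that $p'$ belongs to an earlier child, and condition on all the permutations. Then $x_{t(p)}$ is a fixed coordinate of the root string. By the order of emission, all letters emitted up to time $t(p')$ are other coordinates. Since the code has zero delay, $x_{t(p)}$ is uniform and independent of $\hat x_{t(p')}$, and so belongs to it with probability at most $1/\beta$.

It follows that $\E N_p\le2k_v/\beta$. Markov's inequality and summation over $p$ give
\begin{equation}\label{miss}
\sum_{j=1}^{k_v}\varepsilon_j\le D_v+k_v/4 .
\end{equation}

\emph{Conclusion.} Put $D=\sum_vD_v$. The instants counted for different nodes are distinct, so the expected distortion of the code is at least $D$. Substitute (\ref{fano}) and (\ref{miss}) in (\ref{chain}), and use $\log k_v!\ge k_v\log(k_v/e)$, $\log(2e)<5/2$ and $\sum_vk_v=hk$. We obtain
\[
2hkR\ge n'R\ge\Big(\frac34hk-D\Big)(8R+10)-\frac52hk .
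\]
Since $2R+5/2=(8R+10)/4$, this gives $D\ge hk/2\ge n'/4$. Thus $\Red_n\ge n'/(4n)$.

By the maximality of $h$, either $(h+2)\beta^{h+1}>n$ or $\beta^{h+2}>\alpha$. In the first case $n'\ge n/(2\beta)$. In the second, $n'\ge\alpha\log\alpha/(2\beta^2\log\beta)$. The claim follows in both cases.\eop

\section{An on-line scheme with variable-rate coding}
A variable-rate expert $i$ is a scalar WZ code together with a binary prefix code $b_i:[M]\to\{0,1\}^*$. Following \cite[Section 4]{RM}, the Lagrangian cost at an instant is the distortion plus $\delta$ times the number of bits sent, where $\delta>0$. Suppose that all codewords have length at most $l_{\max}$, and put $\tilde B=B+\delta l_{\max}$. For Huffman codes one may take $l_{\max}=M-1$. The next result replaces the order $(\log|\A|)^{2/3}n^{-1/3}$ of \cite[Theorem 2]{RM}.

\begin{theorem}
For every nonempty set of such experts and every $n\ge2$, the bounds of Theorem \ref{upper} and Lemma \ref{counts} hold for the expected Lagrangian redundancy of a zero-delay variable-rate code, with $\tilde B$ in place of $B$.
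\end{theorem}

\noindent\textbf{Proof.}
Replace (\ref{score}) by
\[
\gamma_i(x)=1-\frac1{\tilde B}\Big[\sum_yP_{Y|X}(y|x)\,\rho\big(x,d_i(e_i(x),y)\big)+\delta\,|b_i(e_i(x))|\Big]\in[0,1],
\]
and let the scheme of Section 3 or Section 4 produce symbols $z_t\in[M]$ from these scores. In both schemes, the expert $i$ used by the decoder at time $t$ is a function of $z^{t-1}$; during a header, take it to be a fixed expert. The encoder transmits $b_i(z_t)$, from which the decoder recovers $z_t$ without delay.

At an instant that is not lost, $i$ is the nominal expert, and the expected cost given $\omega$ is $\tilde B(1-\gamma_{i_t}(x_t))$. At a lost instant, the cost is at most $\tilde B$. Hence (\ref{account}) holds with $\tilde B$ in place of $B$. The bounds on $\phi(\theta_n)-\E\Gamma$ used no property of the scores other than $\gamma_i\in[0,1]^{\X}$, so they apply unchanged.\eop

\end{document}
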